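# How Far Can the Dimension Dependence Be Broken? Low-Rank Mean Estimation under Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Kairouz and Özgür showed that a sparse discrete distribution can be learned from non-interactive $b$-bit messages as fast as if its support were known. We ask whether this persists when the unknown support is an arbitrary $k$-dimensional affine subspace of $\mathbb R^d$ and the goal is to estimate the mean of a distribution on the unit ball. The answer depends on $k$. For $k\le2$, one bit per client gives squared error $O(1/n)$ for large $n$. For $k\ge4$, the minimax error for large $n$ is
$$\frac1n\Big(1+\frac{d}{k\,(2^{2b/k}-1)}\Big).$$
This holds up to constants whenever $k$ or $b/k$ is bounded, and up to a factor $O(k)$ in general.

Consequently, for $4\le k\ll d$, non-interactive schemes reach the centralized rate with $\Theta(k\log(d/k))$ bits per client and no fewer, however many clients there are. Two rounds reduce this to $k$ bits. The lower bound comes from new estimates on the Fisher information of a quantizer, averaged over random subspaces. The order of the non-interactive error for $k=3$ remains open.

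## 1 Introduction

Averaging vectors held by many devices is a basic step in federated learning and analytics. Suppose each of $n$ clients holds an independent sample from a distribution on the unit ball of $\mathbb R^d$ and sends $b\le d$ bits to a server. The optimal squared error for the mean is then of order $d/(nb)$, against $1/n$ without compression (Suresh et al., 2017; Barnes et al., 2020).

One hopes to avoid the factor $d$ when the data are intrinsically low-dimensional. Chen, Kairouz and Özgür (2021a) did so for $s$-sparse discrete distributions, that is, for samples drawn from $s$ unknown standard basis vectors. For large $n$ their error is $\Theta(\max(s/2^b,1)/n)$, with no dependence on $d$. The server first localizes the support and then estimates on it, and the clients never learn where the support is.

Such samples lie in an unknown affine subspace of dimension $s-1$, but a very special one. Features and gradients typically concentrate near subspaces that are unrelated to the coordinate axes, and they vary continuously within them. Is an unknown support still free in that case? For a $k$-dimensional subspace and $b\le k$, the results above place the error between $k/(nb)$ and $d/(nb)$.

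**Our contributions.** We show that an unknown line or plane is free, while an unknown subspace of dimension $k\ge4$ is not. With $b\le k$ bits, a non-interactive scheme gains nothing from the structure, and its error is $\Theta(d/(nb))$. Beyond $k$ bits the penalty decays exponentially in $b/k$, and it vanishes at $\Theta(k\log(d/k))$ bits. So the compressed sensing factor $\log(d/k)$, which Chen et al. removed from the sparse error rate, returns as a communication cost that no sample size can offset. Table 1 lists our schemes.

| Scheme | Bits | $n\times$ error | Sample size | Interactivity |
|---|---|---|---|---|
| A. random projection | $O(k\log(d/k))$ | $O(1)$ | $O(d^5)$ | none |
| B. projection and hashing | any $b$ | $O\big(1+\frac{d}{k(2^{2b/k}-1)}\big)$ | $(2d)^{O(k)}$ | none |
| C. random balls, $k\le2$ | $1$ | $O(1)$ | depends on $d$ | none |
| D. residual encoding | any $b$ | $O(1+k/b)$ | $O(d^7)$ | two rounds |

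*Table 1: Guarantees of the four schemes.*

The main work is the lower bound. The usual method bounds the Fisher information of a $b$-bit message at every parameter value. Here that quantity is unbounded, since distributions on parallel subspaces are mutually singular. We show that its *average* over a random subspace is bounded independently of $d$ once $k\ge4$.

**Notation and setup.** Let $\mathbb B^d$ be the Euclidean unit ball. A *$k$-flat* is a $k$-dimensional affine subspace. For $1\le k\le d$, let $\mathcal P_{k,d}$ be the set of distributions on $\mathbb B^d$ supported on some $k$-flat, or equivalently, with covariance of rank at most $k$.

Client $i$ observes $X_i\sim p$ and sends $Y_i\in[2^b]$. It uses a channel $W_i(\cdot|X_i)$ in a non-interactive scheme, and $W_i(\cdot|X_i,Y^{i-1})$ in a sequentially interactive one. Shared randomness is allowed. With $\mu=\mathbb E_pX$, define
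$$r_{\mathsf{non\text{-}int}}(n,b)=\inf_{\text{non-interactive }(W^n,\hat\mu)}\ \sup_{p\in\mathcal P_{k,d}}\mathbb E\|\hat\mu-\mu\|^2,$$
and define $r_{\mathsf{seq}}(n,b)$ likewise. Let $\lambda_{>k}(p)$ be the sum of all but the $k$ largest covariance eigenvalues of $p$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\log$ has base 2.

**Related works.** Sparse distribution estimation with few bits was studied by Acharya et al. (2021) and Chen et al. (2021a). Chen et al. (2021b) obtained instance-dependent rates with two rounds. We take the two-stage decoder and the unbiased use of random hashing from the first two papers. Their factor $2^{-b}$ relies on the support being finite.

Azizyan et al. (2018) estimate covariances and subspaces from unquantized random projections. Davies et al. (2021) and Mayekar et al. (2021) use lattice binning when the server knows a point near each sample. Our Scheme B combines these ideas, with an estimated flat as the side information.

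Interaction is known to help in other structured problems (Dagan and Feldman, 2020; Acharya et al., 2022). The latter paper assumes a sparse mean, with noise in all $d$ coordinates, and even its interactive rate is linear in $d$. Under central differential privacy, the cost of an unknown covariance is studied by Gaucher et al. (2026).

Our reduction to Fisher information follows Barnes et al. (2020). Their bounds, like those of Acharya et al. (2023), also hold for interactive schemes. By Theorem 3 below, no such bound can show a dependence on $d$ in our problem for large $n$.

**Organization.** Section 2 states the results. Section 3 describes the common decoder, and Sections 4 and 5 give the schemes. Section 6 proves the lower bound, and Section 7 lists open problems. Deferred proofs are in Appendix A.

## 2 Main Results

Write
$$\Phi=\frac{d}{k\,(2^{2b/k}-1)}.$$
This is $\Theta(d/b)$ for $b\le k$ and $\Theta\big(\frac dk2^{-2b/k}\big)$ for $b\ge k$.

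**Theorem 1.**

1. *For every $k$ and $n\ge(2d)^{Ck}$, we have $r_{\mathsf{non\text{-}int}}(n,b)\le C(1+\Phi)/n$.*
2. *For $k\ge4$ and every $n\ge d$,*
$$r_{\mathsf{non\text{-}int}}(n,b)\ge\frac cn\Big(1+\frac{\Phi}{\min(k,\,2^{Cb/k})}\Big).$$

In particular, the one-bit error on 4-flats is $\Theta(d/n)$, the same as for unrestricted distributions. Lines and planes behave differently.

**Theorem 2.** *If $k\le2$, then $r_{\mathsf{non\text{-}int}}(n,1)\le C/n$ for all $n$ above a threshold depending only on $d$.*

With interaction, an unknown flat of any dimension costs no more than a known one.

**Theorem 3.** *For every $k$ and $n\ge Cd^7$, we have $r_{\mathsf{seq}}(n,b)=\Theta\big(\frac1n(1+\frac kb)\big)$, and two rounds suffice.*

These results determine the communication needed for the centralized rate. Fix a sufficiently large universal constant $C_0$, and let $b^*(k,d)$ be the least $b$ with $\limsup_{n\to\infty}n\,r_{\mathsf{non\text{-}int}}(n,b)\le C_0$.

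**Corollary 4 (Communication complexity).** *If $k\le2$, then $b^*=1$. If $k\ge4$ and $d\ge Ck$, then $b^*=\Theta(k\log(d/k))$, and moreover*
$$\tfrac k2\log\tfrac d{k^2}-Ck\ \le\ b^*\ \le\ \tfrac k2\log\tfrac dk+Ck .$$

Indeed, for $k\ge4$ and $d\ge Ck$, part 2 of Theorem 1 rules out $b\le k$. The stated bounds then follow by solving each part of that theorem for $b$. For fixed $k\ge4$ we get $b^*=\frac k2\log d+O(1)$.

Finally, the positive result does not require exact low rank.

**Theorem 5.** *Let $d\ge4k$, $b\ge Ck\log(d/k)$ and $n\ge Cd^5$. There is a non-interactive scheme such that, for every distribution $p$ on $\mathbb B^d$,*
$$\mathbb E\|\hat\mu-\mu\|^2\le\frac Cn\Big(1+\frac dk\,\lambda_{>k}(p)\Big).$$

## 3 A Two-stage Decoder for Unknown Flats

We start with a standard half-space encoder, which we call the *basic encoder*. Given $x\in\mathbb B^d$ and a shared $w\sim N(0,I_d)$, the client sends $Y=1$ with probability $\|x\|\mathbf 1\{\langle w,x\rangle>0\}$, and $Y=0$ otherwise. The vector $\hat x=\sqrt{2\pi}\,Yw$ satisfies
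$$\mathbb E\hat x=x,\qquad \mathbb E\hat x\hat x^\top=\pi\|x\|I_d. \tag{1}$$
If $n_0$ clients each repeat this $b$ times, the average $\tilde\mu$ is unbiased. For any fixed orthogonal projector $P$,
$$\mathbb E\|P(\tilde\mu-\mu)\|^2\le\frac1{n_0}\Big(1+\frac{\pi\operatorname{rank}P}{b}\Big). \tag{2}$$
All our schemes use four groups of $n_0=\lfloor n/4\rfloor$ clients, with independent shared randomness for each client.

**Localization.** Group 1 applies the basic encoder to $X$. Group 2 applies it to $XX^\top$, viewed as a point of $\mathbb B^{d^2}$. The server projects the first average onto $\mathbb B^d$ to get $\tilde\mu$, and symmetrizes the second to get $\tilde M$.

Let $V$ be a top $k$-dimensional eigenspace of $\tilde M-\tilde\mu\tilde\mu^\top$, with projector $P$. Put $P^\perp=I-P$ and $x_0=P^\perp\tilde\mu$. The estimated flat is $\hat F=x_0+V$, and the *residual* of a point $x$ is
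$$\nu(x)=P^\perp x-x_0 .$$
For $x\in\mathbb B^d$ we have $\|\nu(x)\|=\operatorname{dist}(x,\hat F)\le2$.

**Lemma 6.** *For any $p$ on $\mathbb B^d$ and a fresh sample $X$, $\ \mathbb E\|\nu(X)\|^2\le\lambda_{>k}(p)+Cd^{3/2}/\sqrt n$.*

**Estimation.** Group 3 applies the basic encoder to $X$, giving an average $\mu'$. From the message of each client in group 4, the server forms a vector $\xi$ with
$$\mathbb E[\xi\mid X,\hat F]=\nu(X). \tag{3}$$
It outputs $\hat\mu=P\mu'+x_0+\bar\xi$, where $\bar\xi$ is the average over group 4. Since $\mu=P\mu+x_0+\mathbb E[\nu(X)\mid\hat F]$, conditioning on $\hat F$ and using (2) gives
$$\mathbb E\|\hat\mu-\mu\|^2\le\frac1{n_0}\Big(1+\frac{\pi k}b+\mathbb E\|\xi\|^2\Big). \tag{4}$$

By Lemma 6 the residual is small when $p\in\mathcal P_{k,d}$. The remaining task is to make the second moment of $\xi$ small too, although the clients do not know $\hat F$. The schemes differ only in what group 4 does.

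## 4 Non-interactive Schemes

### 4.1 Scheme A: random projection

**Encoding.** Assume $d\ge4k$ and fix $\Delta>0$. The shared randomness consists of a uniformly random $2k\times d$ matrix $G$ with orthonormal rows and a shifted lattice $\Lambda=\Delta(\mathbb Z^{2k}+u)$, with $u$ uniform on $[0,1]^{2k}$. The client sends the point $Q\in\Lambda$ nearest to $GX$. The random shift makes $Q-GX$ uniform on $[-\Delta/2,\Delta/2]^{2k}$ and independent of $(G,X)$.

**Decoding.** Let $\Pi$ be the projector of $\mathbb R^{2k}$ onto $(GV)^\perp$, and define
$$\Psi(q)=\frac{d-k}{k}\,G^\top\Pi\,(q-Gx_0).$$
The matrix $G^\top\Pi G$ is the projector onto the intersection of $V^\perp$ with the row space of $G$. This intersection almost surely has dimension $k$. Given $GP$, its law is invariant under orthogonal maps of $V^\perp$, so $\mathbb E[G^\top\Pi G\mid GP]=\frac k{d-k}P^\perp$. For fixed $X$ and $\hat F$, it follows that
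$$\mathbb E[\Psi(Q)\mid GP]=\nu(X),\qquad \mathbb E\|\Psi(Q)\|^2\le\frac dk\|\nu(X)\|^2+\frac{d^2\Delta^2}{12k}. \tag{5}$$

Take $\xi=\Psi(Q)$ and $\Delta=\sqrt k/d$. The integer vector $Q/\Delta-u$ has norm at most $Cd/\sqrt k$, so its $2k$ entries have average magnitude at most $Cd/k$. By concavity of the logarithm, writing them in a self-delimiting binary code takes at most $Ck\log(d/k)$ bits. Now (4), (5) and Lemma 6 prove Theorem 5.

### 4.2 Scheme B: projection and hashing

Scheme A pays for all $2k$ projected coordinates, although the server knows that $Q$ is usually near a $k$-dimensional set. Hashing removes this waste and gives the exponent $2b/k$.

If $d<4k$ or $b<k\log200$, the basic encoder alone has error at most $(1+\pi d/b)/n\le C(1+\Phi)/n$. So assume neither holds, and set
$$\eta=\max\big(200\cdot2^{-b/k},\sqrt{k/d}\big)\le1,\qquad \Delta=\eta/\sqrt d,\qquad \varrho=\Delta\sqrt{2k}\le1 .$$

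**Encoding.** The client computes $Q$ as in Scheme A and sends $Y=h(Q)$. Here $h:\Lambda\to[2^b]$ is a shared, uniformly random function.

**Decoding.** Let $\mathcal A=\Lambda\cap2\mathbb B^{2k}$, which always contains $Q$. Let $\mathcal L$ be the set of points of $\mathcal A$ within distance $\varrho$ of $G(x_0+(V\cap\mathbb B^d))$. Let $\mathcal E$ be the event $\|GP\|_F^2\le4k^2/d$. Since $\mathbb E\|GP\|_F^2=2k^2/d$, we have $\Pr(\mathcal E)\ge1/2$. With
$$\chi_q=\frac{2^b\mathbf 1\{h(q)=Y\}-1}{2^b-1},$$
the server forms
$$\xi=\frac{\mathbf 1_{\mathcal E}}{\Pr(\mathcal E)}\Bigg[\sum_{q\in\mathcal L}\chi_q\Psi(q)+\frac{\mathbf 1\{Y\notin h(\mathcal L)\}}{(1-2^{-b})^{|\mathcal L|}}\sum_{q\in\mathcal A\setminus\mathcal L}\chi_q\Psi(q)\Bigg]. \tag{6}$$
The second term keeps $\xi$ exactly unbiased. It is very noisy, but it vanishes whenever $Q\in\mathcal L$.

**Lemma 7.** *The vector (6) satisfies (3). For $p\in\mathcal P_{k,d}$,*
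$$\mathbb E\|\xi\|^2\le Cd\eta^2/k+(2d)^{Ck}/\sqrt n .$$

Since $d\eta^2/k\le1+C\Phi$ and $b\ge k$, Lemma 7 and (4) prove part 1 of Theorem 1.

### 4.3 Scheme C: random balls

For a plane, one bit can be arbitrarily informative. A coordinate $N_1$ of a uniform point in $\mathbb B^3$ has density $\phi(t)=\frac34(1-t^2)_+$, whose Fisher information $\int\phi'^2/\phi$ is infinite. Such densities are known to allow location estimates faster than $n^{-1/2}$ (Woodroofe, 1972). We need an exactly unbiased form of this fact.

**Lemma 8.** *For each $\epsilon>0$ there are a continuous function $\psi$ and a number $C_\epsilon$ such that, for all $|t|\le2$,*
$$\mathbb E\psi(t+N_1)=t,\qquad \mathbb E\psi(t+N_1)^2\le\epsilon+C_\epsilon t^2 .$$

We may assume $k=2$ and $d\ge3$, since the basic encoder handles $d\le2$.

**Encoding.** The shared randomness is a uniform triple $S\subset[d]$ and a point $U$ uniform in the ball of radius 2 in $\mathbb R^S$. The client sends $Y=\mathbf 1\{\|U-X_S\|\le1\}$. Given $X$ and $S$, the event $Y=1$ has probability $1/8$, and on this event $U-X_S$ is uniform in the unit ball.

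**Decoding.** Take a $d\times2$ basis matrix of $V$, and let $S_0$ index the two rows with the largest absolute determinant. By Cramer's rule, every other row is a combination of these two with coefficients in $[-1,1]$. So $\hat F$ is defined by equations
$$x_j-\langle a_j,x_{S_0}\rangle-t_j=0\quad(j\notin S_0),\qquad \|a_j\|_\infty\le1 .$$
Write the left side as $\alpha_jL_j(x)$, where the affine function $L_j$ has a gradient of unit length and $1\le\alpha_j\le\sqrt3$. Then $L_j$ depends only on the coordinates in $S_0\cup\{j\}$, and $|L_j(x)|\le\|\nu(x)\|$. The point $x-\sum_j\alpha_jL_j(x)e_j$ lies in $\hat F$, so
$$\nu(x)=\sum_{j\notin S_0}\alpha_jL_j(x)P^\perp e_j .$$
The server forms
$$\xi=8\binom d3Y\sum_{j\notin S_0}\mathbf 1\{S=S_0\cup\{j\}\}\,\alpha_j\,\psi(L_j(U))\,P^\perp e_j .$$

Given $S=S_0\cup\{j\}$ and $Y=1$, the variable $L_j(U)$ is distributed as $L_j(X)+N_1$. So Lemma 8 gives (3) and
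$$\mathbb E\|\xi\|^2\le Cd^4\big(\epsilon+C_\epsilon\,\mathbb E\|\nu(X)\|^2\big).$$
Take $\epsilon=d^{-4}$. By Lemma 6 the right side is at most a universal constant once $n$ is large in terms of $d$. With (4), this proves Theorem 2.

## 5 Interactive Scheme: Encoding the Residual

In Scheme D, group 4 speaks in a second round and knows $\hat F$. Each client applies the basic encoder to $\nu(X)/2$, and the server doubles the result. By (1) and Lemma 6, condition (3) holds and
$$\mathbb E\|\xi\|^2=2\pi d\,\mathbb E\|\nu(X)\|\le Cd^{7/4}n^{-1/4}.$$
With (4), this gives the upper bound in Theorem 3.

For the lower bound we use a known result (Barnes et al., 2020; Acharya et al., 2023). For $n\ge Ck^2$, every sequentially interactive $b$-bit scheme for the mean of a product distribution on $\{\pm1\}^k$ has worst-case squared error at least $ck^2/(n\min(b,k))$. Scaling by $1/\sqrt k$ embeds this family in $\mathcal P_{k,d}$ and completes the proof.

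## 6 Non-interactive Lower Bound: A Smoothing Approach

The argument rests on two facts. First, averaging a function over random $k$-flats gains $k/2$ derivatives in $L^2$, as for the classical Radon transform. Second, a nonnegative function with two derivatives has finite Fisher information. Together they explain the condition $k\ge4$. We need versions of both whose constants do not depend on $d$.

### 6.1 Reduction to averaged Fisher information

Fix the law of a mean-zero random vector $Z\in\mathbb B^k$. Let $\theta\in\mathbb R^d$ and $A\in\mathbb R^{d\times k}$ have independent $N(0,1)$ entries. Let $\sigma$ be independent of them, with density $1/(\sigma\ln2)$ on $[1/2,1]$.

Call a family $f=(f_y)_{y\in[2^b]}$ of functions on $\mathbb R^d$ *regular* if $\sum_yf_y\le1$ and each $f_y$ is smooth, has bounded derivatives, and is bounded below by a positive constant. Define
$$g_y(\sigma,\theta,A)=\mathbb E_Zf_y\big(\sigma(\theta+AZ)\big),\qquad J(f)=\sum_y\mathbb E\frac{\|\nabla_\theta g_y\|^2}{g_y}.$$
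Let $J^*(Z)$ be the supremum of $J(f)$ over regular families.

**Lemma 9.** *For every such $Z$, $\ r_{\mathsf{non\text{-}int}}(n,b)\ge c\,d/(nJ^*(Z)+d)$.*

### 6.2 The exponent $2b/k$

For fixed $\sigma$, regard $g_y$ as a function of the Gaussian matrix $H=[\theta,A]$. Let $c_{y,m}$ be the squared $L^2$ norm of its degree-$m$ Hermite component, averaged over $\sigma$. With $Z'$ an independent copy of $Z$, put
$$\kappa(m)=\mathbb E\exp\big(-m\|Z-Z'\|^2/8\big).$$

**Lemma 10.** *There are numbers $w_{y,m}\ge0$ with $\sum_{y,m}w_{y,m}\le2$ and $c_{y,m}\le\kappa(m)w_{y,m}$.*

We pass to one dimension with the rotation argument of Maurey and Pisier (Pisier, 1986). Let $H'$ be an independent copy of $H$, and set
$$\varphi_y(t)=g_y(\sigma,\,H\cos t+H'\sin t).$$
Write $\int_{\mathbb T}$ for the average over $t\in[0,2\pi]$. For each $t$, the matrix $H\cos t+H'\sin t$ and its $t$-derivative are independent standard Gaussians. So for every function $F\ge0$,
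$$\mathbb E\big[F(g_y)\|\nabla_\theta g_y\|^2\big]\le\mathbb E\big[F(g_y)\|\nabla_Hg_y\|^2\big]=\mathbb E\int_{\mathbb T}F(\varphi_y)\,\varphi_y'^2. \tag{7}$$
Also $\mathbb E\varphi_y(s)\varphi_y(s+t)=\sum_mc_{y,m}\cos^mt$. Let $S_m$ be a sum of $m$ independent uniform signs, so that $\cos^mt=\mathbb Ee^{itS_m}$. The Fourier coefficients of $\varphi_y$ then satisfy
$$\mathbb E|\hat\varphi_y(\omega)|^2=\sum_mc_{y,m}\Pr(S_m=\omega). \tag{8}$$

Part (a) of the next lemma is a frequency-localized form of Glaeser's inequality (compare Maz'ya and Kufner, 1986; Lions and Villani, 1995). Part (b) follows the method of Bernis (1996).

**Lemma 11.** *Let $\varphi$ be smooth and $2\pi$-periodic, with $0<\varphi\le1$. For $K\ge1$ and $a>0$,*

(a) $\displaystyle\int_{\mathbb T}\frac{\varphi'^2}{\varphi}\le CK^2\int_{\mathbb T}\varphi+C\Big(\sum_{|\omega|>K}\omega^4|\hat\varphi(\omega)|^2\Big)^{1/2}$,

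(b) $\displaystyle\int_{\mathbb T}\mathbf 1\{\varphi\le a\}\frac{\varphi'^2}{\varphi}\le Ca^{1/6}\Big(\int_{\mathbb T}(\varphi''')^2\Big)^{1/3}$.

**Proposition 12.** *Suppose $\kappa(m)\le(D/m)^{\ell/2}$ for all $m\ge1$, where $\ell\ge4$ and $D\ge1$. Then $J^*(Z)\le C\ell D\,2^{2b/\ell}$.*

*Proof.* Take $K^2=2\ell D\,2^{2b/\ell}$. Cauchy–Schwarz, Hoeffding's inequality and $\mathbb ES_m^8\le105m^4$ give
$$\mathbb E\big[S_m^4\mathbf 1\{|S_m|>K\}\big]\le15m^2e^{-K^2/(4m)}.$$
Put $x=K^2/(4m)$. Because $\ell\ge4$, we have $x^{\ell/2-2}e^{-x}\le(\ell/2)^{\ell/2}$ for all $x>0$. Hence
$$\kappa(m)\,\mathbb E\big[S_m^4\mathbf 1\{|S_m|>K\}\big]\le K^4\Big(\frac{4D}{K^2}\Big)^{\ell/2}x^{\ell/2-2}e^{-x}\le K^42^{-b}.$$
By (8) and Lemma 10,
$$\sum_y\mathbb E\sum_{|\omega|>K}\omega^4|\hat\varphi_y(\omega)|^2\le2K^42^{-b}.$$
Now apply (7) and Lemma 11(a), followed by Cauchy–Schwarz over the $2^b$ messages. Since $\sum_y\varphi_y\le1$,
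$$J(f)\le CK^2+C\,2^{b/2}\big(2K^42^{-b}\big)^{1/2}\le CK^2.\qquad\blacksquare$$

Let $Z$ be uniform on $\mathbb B^k$. Then
$$\kappa(m)\le\frac{(8\pi/m)^{k/2}}{\operatorname{vol}(\mathbb B^k)}=\Gamma(\tfrac k2+1)\Big(\frac8m\Big)^{k/2}\le\Big(\frac{4k}m\Big)^{k/2}.$$
So for $k\ge4$,
$$J^*(Z)\le Ck^2\,2^{2b/k}. \tag{9}$$

### 6.3 Removing a factor of $k$

When $b=O(k)$, the bound (9) is too weak to match the schemes. To improve it, we build the flat three directions at a time. Each step either makes the observed message less probable or contracts its Fisher information. A $b$-bit message leaves limited room for the first alternative. The following inequality captures this trade-off.

**Lemma 13.** *Let $0<2\beta\le\delta\le1$. Let $T>0$ be a random variable with $\mathbb ET=1$, and let $\zeta$ be a square-integrable random vector on the same probability space. Then*
$$\big\|\mathbb E[T^{(1-\beta)/2}\zeta]\big\|^2\le\delta^\beta\Big(\mathbb E\|\zeta\|^2+\frac{4\beta}{\delta}\|\mathbb E\zeta\|^2\Big).$$

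**Proposition 14.** *Let $R\ge4$ be a power of two with $3R\le k$. Let $Z=(Z_1,\dots,Z_R)$, padded with zeros, where the $Z_i$ are independent and uniform on the sphere of radius $R^{-1/2}$ in $\mathbb R^3$. Then $J^*(Z)\le CR\,2^{Cb/R}$.*

We can now prove part 2 of Theorem 1. Put $k'=\min(b,k)$. If $k'\ge12$, use Proposition 14 with the largest power of two $R\le k'/3$. If $k'<12$, use (9) with a four-dimensional ball. In both cases some $Z$ has $J^*(Z)\le Ck'2^{Cb/k'}$. Together with (9), this gives a choice of $Z$ with
$$J^*(Z)\le\begin{cases}Cb,&b\le k,\\ Ck\,2^{2b/k}\min(k,2^{Cb/k}),&b>k.\end{cases}$$
For $n\ge d$, Lemma 9 now gives the term involving $\Phi$. The term $c/n$ is the usual lower bound for the mean of a distribution on $\{\pm e_1\}$. This completes the proof.

## 7 Concluding Remarks and Open Problems

Localizing the support at the server makes an unknown sparse support, line or plane asymptotically free. From dimension four on this fails, and about $k\log(d/k)$ bits per client are needed to make up for the lack of feedback. The obstruction lies with the encoders: the proof of Lemma 9 tells the server both the direction of the flat and the shape of the distribution on it.

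Three questions remain.

- **Dimension three.** Part 1 of Theorem 1 applies to $k=3$, but we have no matching lower bound. Smoothing gives only $3/2$ derivatives there. Scheme C does not extend either, because a coordinate of a uniform point in $\mathbb B^4$ has finite Fisher information.
- **The remaining factor.** When $k$ and $b/k$ both grow, the bounds in Theorem 1 differ by $\min(k,2^{Cb/k})$. We conjecture that the upper bound is tight.
- **Sample size.** We have not optimized the thresholds in Table 1. It would be useful to know whether the rates of Schemes B and C can be reached with a number of clients polynomial in $d$, uniformly in $k$.

## Appendix A. Missing Proofs

### Proof of Lemma 6

Let $M=\mathbb EXX^\top$. Consider any $k$-flat $z+V'$ with $z\perp V'$ and $\|z\|\le1$, and let $P'$ be the projector onto $V'$. Then
$$\mathbb E\operatorname{dist}(X,z+V')^2=\langle I-P',M\rangle-2\langle z,\mu\rangle+\|z\|^2.$$
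The minimum of this expression over such flats is $\lambda_{>k}(p)$. The flat $\hat F$ minimizes the same expression with $(\tilde M,\tilde\mu)$ in place of $(M,\mu)$. The two expressions differ uniformly by at most
$$\sqrt d\,\|\tilde M-M\|_F+2\|\tilde\mu-\mu\|.$$
By (2), applied in dimensions $d^2$ and $d$, this has expectation at most $Cd^{3/2}/\sqrt n$. The excess error of $\hat F$ is at most twice the uniform difference. $\blacksquare$

### Proof of Lemma 7

*Size of the list.* Let $s_1,\dots,s_k$ be the singular values of $G$ restricted to $V$, and put $s_i=0$ for $k<i\le2k$. The lattice cells centered at points of $\mathcal L$ lie within distance $2\varrho$ of an ellipsoid with semi-axes $s_i$. Comparing support functions shows that they lie in an ellipsoid with semi-axes $\sqrt{2s_i^2+8\varrho^2}$.

On $\mathcal E$ we have $\sum_is_i^2\le4k^2/d$. Since $\operatorname{vol}(\mathbb B^{2k})\le(\pi e/k)^k$, a volume comparison and AM–GM give
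$$|\mathcal L|\le(16\pi e)^k\prod_{i\le k}\Big(1+\frac{s_i^2}{4\varrho^2}\Big)^{1/2}\le(16\pi e)^k\Big(1+\frac1{2\eta^2}\Big)^{k/2}\le\Big(\frac{200}\eta\Big)^k\le2^b .$$

*Unbiasedness.* Condition on everything except the values of $h$ away from $Q$. Then $\chi_Q=1$. The other $\chi_q$ are independent, with mean zero and variance $1/(2^b-1)$.

If $Q\in\mathcal L$, the first sum in (6) has mean $\Psi(Q)$ and the second term vanishes. If $Q\notin\mathcal L$, the first sum has mean zero and the second sum has mean $\Psi(Q)$. In that case the factor in front of the second sum has mean one and is independent of it.

So the bracket always has mean $\Psi(Q)$. Since $\mathcal E$ depends only on $GP$, (5) gives (3).

*Second moment.* Work on $\mathcal E$. For $q\in\mathcal L$ we have $\|\Pi(q-Gx_0)\|\le\varrho$, so $\|\Psi(q)\|^2\le2d\eta^2/k$. The first sum therefore has second moment at most
$$\Big(1+\frac{|\mathcal L|}{2^b-1}\Big)\frac{2d\eta^2}k\le\frac{6d\eta^2}k .$$

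Since $\Delta\ge1/d$, we have $|\mathcal A|\le(6d)^{2k}$. Also $|\chi_q|\le1$, $\|\Psi\|\le3d$ on $\mathcal A$, and $(1-2^{-b})^{-|\mathcal L|}\le4$. So the second term has norm at most $12d(6d)^{2k}$.

Finally, $X=x_0+PX+\nu(X)$ and $\|Q-GX\|\le\varrho/2$. Hence $Q\in\mathcal L$ unless $\|\nu(X)\|>\varrho/2$. By Markov's inequality and Lemma 6, the second term is nonzero with probability at most $Cd^{7/2}/\sqrt n$. Combining these bounds with $\Pr(\mathcal E)\ge1/2$ proves the lemma. $\blacksquare$

### Proof of Lemma 8

Choose a smooth even function $0\le\tau\le1$, compactly supported in $(-1,1)$, with $I:=\int\tau\phi'^2/\phi\ge2/\epsilon$. Put $\psi_0=-\tau\phi'/(I\phi)$. This function is smooth and odd, and $\int\psi_0^2\phi\le1/I\le\epsilon/2$.

Since $\phi$ is quadratic on $(-1,1)$, for all small $|t|$,
$$\int\psi_0(u)\phi(u-t)\,du=\int\psi_0\,\big(\phi-t\phi'+\tfrac{t^2}2\phi''\big)=t .$$
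So the smooth function $e(t)=t-\mathbb E\psi_0(t+N_1)$ vanishes near zero.

Let $v$ solve $v'-v=\frac23e'''$ with $v(0)=0$. Set $\psi=\psi_0$ on $[-1,1]$ and $\psi(\pm(1+s))=\pm v(s)$ for $s\ge0$. Then $\psi$ is continuous and odd. For $0\le t\le2$,
$$\mathbb E\psi(t+N_1)=t-e(t)+F(t),\qquad F(t)=\frac34\int_0^tv(s)\big(2(t-s)-(t-s)^2\big)\,ds .$$
Here $F(0)=F'(0)=F''(0)=0$ and $F'''=\frac32(v'-v)=e'''$. Thus $F=e$, which proves unbiasedness for $t\ge0$. Oddness gives it for $t<0$.

The function $t\mapsto\mathbb E\psi(t+N_1)^2$ is continuous on $[-2,2]$ and is at most $\epsilon/2$ at zero. This gives the second claim. $\blacksquare$

### Proof of Lemma 9

If $\|\theta\|\le3\sqrt d$ and $\|A\|_{\rm op}\le4\sqrt d$, the law of
$$X=\frac{\sigma(\theta+AZ)}{7\sqrt d}$$
belongs to $\mathcal P_{k,d}$ and has mean $\sigma\theta/(7\sqrt d)$. We put a product prior on these parameters.

- Keep the law of $\sigma$.
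- Condition $A$ on $\|A\|_{\rm op}\le4\sqrt d$. This event has probability at least $1/2$, because $\mathbb E\|A\|_{\rm op}\le\sqrt d+\sqrt k$.
- Give $\theta$ the density $\pi_0(\theta)\propto e^{-\|\theta\|^2/2}\tau(\|\theta\|/\sqrt d)^2$. Here $0\le\tau\le1$ is a fixed smooth function, equal to one on $[0,2]$ and zero on $[3,\infty)$.

A standard Gaussian vector has norm at most $2\sqrt d$ with probability at least $3/4$. So the prior has density at most 3 with respect to the law in Section 6.1. Direct differentiation gives $\int\|\nabla\pi_0\|^2/\pi_0\le Cd$.

Fix the shared randomness. The channels are then fixed and independent of the parameters, and the messages are independent given the parameters. This is where non-interactivity is used. Extend each channel outside $\mathbb B^d$ by a constant message, and put $f_y(x)=W_i(y\mid x/(7\sqrt d))$.

We may assume that $f$ is regular. To see this, replace $f_y$ by $(1-\epsilon)\,f_y*N(0,\epsilon I)+\epsilon2^{-b}$. These are regular channels, and they converge to $f_y$ almost everywhere as $\epsilon\to0$. Each $X_i$ has a density under the prior, so the joint law of parameters and messages converges in total variation. Estimators may be restricted to $\mathbb B^d$, so the loss is bounded and the Bayes risks converge.

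Reveal $(\sigma,A)$ to the server. The multivariate van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathbb E\big[\|\hat\theta-\theta\|^2\mid\sigma,A\big]\ge\frac{d^2}{\int\operatorname{tr}I(\theta)\,\pi_0(\theta)\,d\theta+\int\|\nabla\pi_0\|^2/\pi_0},$$
where $I(\theta)$ is the Fisher information matrix of the messages. Its trace is the sum over clients of $\sum_y\|\nabla_\theta g_y\|^2/g_y$, so its prior mean is at most $3nJ^*(Z)$.

Average over $(\sigma,A)$ using Jensen's inequality. Since $\sigma\ge1/2$, the Bayes risk for the mean is at least
$$\frac1{196d}\cdot\frac{d^2}{3nJ^*(Z)+Cd}.\qquad\blacksquare$$

### Proof of Lemma 10

Fix $y$. Let $F_m^t$ be the degree-$m$ Hermite component of $x\mapsto f_y(tx)$. Put $v=(1,Z)$ and $u=v/\|v\|$, and define $v',u'$ from $Z'$ in the same way.

The degree-$m$ component of $g_y(\sigma,\cdot)$ is $\mathbb E_ZF_m^{\sigma\|v\|}(Hu)$. The vectors $Hu$ and $Hu'$ are standard Gaussians with correlation $\rho=\langle u,u'\rangle$, and $\rho\ge0$ because $Z,Z'\in\mathbb B^k$. So this component has squared norm
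$$\mathbb E_{Z,Z'}\Big[\rho^m\big\langle F_m^{\sigma\|v\|},F_m^{\sigma\|v'\|}\big\rangle\Big]\le\mathbb E_{Z,Z'}\Big[\rho^m\big\|F_m^{\sigma\|v\|}\big\|_2^2\Big],$$
by AM–GM and the symmetry between $Z$ and $Z'$.

For fixed $Z$, the variable $t=\sigma\|v\|$ has density $1/(t\ln2)$ on a subinterval of $[1/2,2]$. Hence
$$c_{y,m}\le w_{y,m}\,\mathbb E\rho^m,\qquad w_{y,m}:=\frac1{\ln2}\int_{1/2}^2\|F_m^t\|_2^2\,\frac{dt}t .$$
Parseval's identity and $\sum_yf_y^2\le1$ give $\sum_{y,m}w_{y,m}\le2$. Finally,
$$1-\rho^2=\frac{\|Z-Z'\|^2+\|Z\|^2\|Z'\|^2-\langle Z,Z'\rangle^2}{\|v\|^2\|v'\|^2}\ge\frac{\|Z-Z'\|^2}4,$$
so $\mathbb E\rho^m\le\kappa(m)$. $\blacksquare$

### Proof of Lemma 11

**(a)** Define the local maximal function
$$\mathcal Mu(t)=\sup_{0<s\le1/K}\frac1{2s}\int_{t-s}^{t+s}|u| .$$
Taylor's formula and $\varphi(t\pm s)\ge0$ give $|\varphi'|\le\varphi/s+2s\,\mathcal M\varphi''$ for $0<s\le1/K$. Taking $s=(K^2+\mathcal M\varphi''/\varphi)^{-1/2}$ yields
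$$\varphi'^2/\varphi\le9\big(K^2\varphi+\mathcal M\varphi''\big).$$

Fix an even Schwartz function $\vartheta$ with $0\le\hat\vartheta\le1$ and $\hat\vartheta=1$ on $[-1,1]$. Split $\varphi=\varphi_0+\varphi_1$, where $\varphi_0=\varphi*K\vartheta(K\,\cdot)$.

Let $\vartheta^*(x)=\sup_{|s|\le1}|\vartheta''(x+s)|$, which is integrable. Then $\mathcal M\varphi_0''\le\varphi*K^3\vartheta^*(K\,\cdot)$, so
$$\int_{\mathbb T}\mathcal M\varphi_0''\le CK^2\int_{\mathbb T}\varphi .$$
The Hardy–Littlewood inequality in $L^2$ gives
$$\Big(\int_{\mathbb T}\mathcal M\varphi_1''\Big)^2\le C\int_{\mathbb T}(\varphi_1'')^2\le C\sum_{|\omega|>K}\omega^4|\hat\varphi(\omega)|^2 .$$
Since $\mathcal M$ is subadditive, (a) follows.

**(b)** Put
$$I_1=\int_{\mathbb T}\varphi^{-7/3}\varphi'^4,\qquad I_2=\int_{\mathbb T}\varphi^{-4/3}\varphi'^2\varphi'',\qquad I_3=\int_{\mathbb T}\varphi^{-1/3}(\varphi'')^2 .$$
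Integrating the derivative of $\varphi^{-4/3}\varphi'^3$ gives $I_2=\frac49I_1$. By Cauchy–Schwarz, $I_2^2\le I_1I_3$, so $I_3\ge\frac{16}{81}I_1$.

Integrating the derivative of $\varphi^{-1/3}\varphi'\varphi''$ now gives
$$\frac4{81}I_1\le I_3-\frac13I_2=-\int_{\mathbb T}\varphi^{-1/3}\varphi'\varphi'''\le I_1^{1/4}\Big(\int_{\mathbb T}(\varphi''')^2\Big)^{1/2}.$$
The last step uses $\varphi^{-1/3}\le\varphi^{-7/12}$ and Hölder's inequality. Therefore $I_1^{1/2}\le C\big(\int_{\mathbb T}(\varphi''')^2\big)^{1/3}$.

The left side of (b) is at most $a^{1/6}\int_{\mathbb T}\varphi^{-7/6}\varphi'^2\le a^{1/6}I_1^{1/2}$. $\blacksquare$

### Proof of Lemma 13

Let $w=T^{(1-\beta)/2}$ and $\epsilon=(\mathbb Ew)^2/\mathbb Ew^2$. Hölder's inequality and $\mathbb ET=1$ give $\mathbb Ew^2\le(\mathbb Ew)^{2\beta/(1+\beta)}$. This rearranges to
$$\mathbb Ew^2\le\epsilon^\beta\le\delta^\beta e^{\beta\epsilon/\delta}.$$

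Normalize $\mathbb E\|\zeta\|^2=1$ and put $s=\|\mathbb E\zeta\|^2$. Split $\mathbb E[w\zeta]$ into the product of the means and the covariance. Cauchy–Schwarz and AM–GM then give
$$\frac{\|\mathbb E[w\zeta]\|}{\sqrt{\mathbb Ew^2}}\le\sqrt{\epsilon s}+\sqrt{(1-\epsilon)(1-s)}\le1-\tfrac12(\sqrt\epsilon-\sqrt s)^2 .$$
We have $2\beta/\delta\le1$ and $(\sqrt\epsilon-\sqrt s)^2\ge\epsilon/2-s$. So the square of the right side is at most
$$\exp\Big(-\frac{2\beta}\delta(\sqrt\epsilon-\sqrt s)^2\Big)\le\exp\Big(-\frac{\beta\epsilon}\delta+\frac{2\beta s}\delta\Big).$$
Multiplying the two bounds gives $\|\mathbb E[w\zeta]\|^2\le\delta^\beta e^{2\beta s/\delta}\le\delta^\beta(1+4\beta s/\delta)$. $\blacksquare$

### Proof of Proposition 14

Let $A_1,\dots,A_R$ be the $d\times3$ blocks of $A$. For $0\le j\le R$, let $s_j^2=2-j/R$, and let $\theta_j\sim N(0,s_j^2I_d)$ be independent of $(\sigma,A,Z)$. Define
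$$g_y^{(j)}(x)=\mathbb E_Zf_y\Big(\sigma\Big(x+\sum_{i\le j}A_iZ_i\Big)\Big),\qquad J_j^\beta=\sum_y\mathbb E\Big[g_y^{(j)}(\theta_j)^{\beta-1}\big\|\nabla g_y^{(j)}(\theta_j)\big\|^2\Big].$$
Write $J_j=J_j^0$, so that $J(f)=J_R$. We use the fact that $\langle Z_i,Z_i'\rangle$ is uniform on $[-1/R,1/R]$. Equivalently, $\|Z_i-Z_i'\|^2$ is uniform on $[0,4/R]$.

*Step 1: a preliminary bound.* The vector $(Z_1,\dots,Z_j)/s_j$ has $\kappa(m)\le(4R/m)^j$. Apply Proposition 12 to this vector and the family $f_y(s_j\,\cdot)$. Since $s_j\ge1$, we get a universal $C_1$ with
$$J_j\le C_1\,jR\,2^{b/j}\qquad(2\le j\le R). \tag{10}$$

*Step 2: adding one block.* We claim that, for $0<2\beta\le\delta\le1$,
$$J_j^\beta\le\delta^\beta\big(J_{j-1}^\beta+8\beta R/\delta\big). \tag{11}$$
Fix $y$, and let $v=(g_y^{(j-1)})^{(1+\beta)/2}$. Apply Lemma 13 with only $Z_j$ random and with
$$T=\frac{g_y^{(j-1)}(\theta_j+A_jZ_j)}{g_y^{(j)}(\theta_j)},\qquad \zeta=\frac2{1+\beta}\nabla v(\theta_j+A_jZ_j).$$
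The left side of that lemma is the integrand of $J_j^\beta$. For fixed $Z_j$, the vector $\theta_j+A_jZ_j$ has the law of $\theta_{j-1}$ and is independent of the function $v$. So the terms $\|\zeta\|^2$, averaged and summed over $y$, give $J_{j-1}^\beta$.

For the other term, condition on $v$ and put $s=s_{j-1}$. Let $v_m$ be the Hermite components of $v$ under $N(0,s^2I_d)$. Given $Z_j$ and $Z_j'$, the Gaussian vectors $\theta_j+A_jZ_j$ and $\theta_j+A_jZ_j'$ have correlation
$$\rho=\big(s_j^2+\langle Z_j,Z_j'\rangle\big)/s^2 .$$
This is uniform on a subinterval of $[0,1]$ of length $2/(Rs^2)$, so $\mathbb E[m\rho^{m-1}]\le Rs^2/2$. Hence
$$\mathbb E\big\|\mathbb E_{Z_j}\nabla v(\theta_j+A_jZ_j)\big\|^2=\frac1{s^2}\sum_{m\ge1}\mathbb E[m\rho^{m-1}]\,\|v_m\|_2^2\le\frac R2\|v\|_2^2 .$$
Since $v^2\le g_y^{(j-1)}$ and $\sum_yg_y^{(j-1)}\le1$, we get $\sum_y\mathbb E\|\mathbb E_{Z_j}\zeta\|^2\le2R$. This proves (11).

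*Step 3: families bounded below.* Suppose $f_y\ge2^{-7b}$ for all $y$. Then $2^{-7b\beta}J_j\le J_j^\beta\le J_j$.

Apply (11) at the indices $j+1,\dots,2j$ with $\beta=3/j$. For $\delta\le1/e$ we have $\sum_{i\ge1}\delta^{\beta i}\le1/\beta$. Therefore
$$J_{2j}\le2^{21b/j}\big(\delta^3J_j+8R/\delta\big)\qquad\text{whenever }6/j\le\delta\le1/e. \tag{12}$$

Let $B_j=C_22^{84b/j}$, with $C_2$ a large universal constant. We show by induction that $J_j\le RB_j$ for $j=2,4,\dots,R$. The case $j=2$ follows from (10). For the inductive step, take $\delta=B_j^{-1/4}\le1/e$.

- If $\delta\ge6/j$, then (12) gives $J_{2j}/R\le9C_2^{1/4}2^{42b/j}\le B_{2j}$.
- Otherwise $j<6B_j^{1/4}$, and (10) gives $J_{2j}/R\le12C_1C_2^{1/4}2^{22b/j}\le B_{2j}$.

Thus $J(f)\le C_2R\,2^{84b/R}$ for these families.

*Step 4: general families.* Let $a=2^{-6b}$ and $\tilde f_y=(f_y+a)/2$. This family is regular and satisfies the assumption of Step 3. The part of $J(f)$ where $g_y>a$ is at most $4J(\tilde f)$.

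For the remaining part, three blocks already give $\kappa(m)\le(2R/m)^3$. By (8), Lemma 10 and $\mathbb ES_m^6\le15m^3$,
$$\mathbb E\int_{\mathbb T}(\varphi_y''')^2\le15\sum_mm^3\kappa(m)w_{y,m}\le CR^3 .$$
By (7), Lemma 11(b) and Jensen's inequality, the part of $J(f)$ where $g_y\le a$ is at most $2^b\cdot Ca^{1/6}R=CR$. Adding the two parts gives $J(f)\le CR\,2^{84b/R}$. $\blacksquare$
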